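\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\end{quote}}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bf #1.}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{\bf Prediction with Expert Advice for General Weights:\\
A Perturbed Leader with Optimal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a learning rate tuned to the horizon $T$ and to the loss $s$ and complexity
$k$ of the best expert, Hedge guarantees the loss $U\ge s$ defined by
$T\,\kl(s/T\,\|\,U/T)=k$. We give a variant of Follow the Perturbed Leader which
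knows none of these quantities, uses no hierarchy, and has expected loss at most
$(\sqrt U+5)^2$. This holds at all times and against every expert, or mixture of
experts, from a countable class with arbitrary weights. No algorithm can
guarantee a square root of the loss below $\sqrt U-5$. The leading terms of the
regret are thus $\sqrt{2sk}$ and $\sqrt{Tk/2}$ simultaneously. Both are optimal,
and both halve the best constants known to us for general weights. For $n$
equally weighted experts we show that the optimal anytime regret is
$\sqrt{\frac T2(\ln n+(1+o(1))\ln\ln n)}$. Only its leading term was known before.
\end{abstract}

\begin{keywords}
Prediction with Expert Advice, Follow the Perturbed Leader, general weights,
small-loss bounds, anytime regret, optimal leading constant, lower bounds.
\end{keywords}

\section{Introduction}\label{secInt}

The classical algorithms for Prediction with Expert Advice
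\cite{Vov90,LW94,FS97} depend on a learning rate. Suppose the best expert has
prior weight $e^{-k}$ and suffers loss $s$ in $T$ rounds. A rate chosen with this
knowledge gives regret $\sqrt{Tk/2}$ or $\sqrt{2sk}+k$, and neither leading
constant can be lowered \cite{CB97,Vov98}. A learner who lacks this knowledge has
to adapt, and we are interested in what this costs.

Hutter and Poland \cite{HP04,HP05} treated countable classes with arbitrary
weights by means of Follow the Perturbed Leader (FPL) \cite{Han57,KV03}. Their
plain FPL has regret of order $k\sqrt s$. A two-level hierarchy of FPLs reduces
the leading term to $2\sqrt{2sk}$, and they conjectured that the hierarchy is
dispensable. Many later algorithms adapt to $k$
\cite{CFH09,CV10,LS15,KvE15,OP16,NBC21}. The smallest leading term we know of in
this line of work is $\sqrt{2Tk}$ \cite{ZCP22,HLP24}, twice the tuned value.

More is known for $n$ experts of equal weight. AdaHedge \cite{REGK14} lowered the
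small-loss term $2\sqrt{2s\ln n}$ of \cite{ACG02} to $2\sqrt{s\ln n}$. Recently
Cai et al.\ \cite{Cai26} obtained regret
$(1+O(\sqrt{\ln\ln n/\ln n}))\sqrt{T\ln n/2}$ for all $T$ at once, again by a
two-level construction. They note that for large $n$ no lower bound above
$\sqrt{T\ln n/2}$ was known.

In this work we show that adapting to $T$, $s$ and $k$ together costs nothing in
the leading constants. It adds only $O(\sqrt{U+1})$ to the fully tuned loss bound
$U$, with an absolute constant and no iterated logarithm. The algorithm is a
single FPL with one exponential random variable per expert. It differs from the
FPL of \cite{HP04} in that this variable enters the expert's score nonlinearly.
For equal weights we also determine the price of an unknown horizon, which is a
factor $1+(\frac12+o(1))\ln\ln n/\ln n$ over $\sqrt{T\ln n/2}$.

Section~\ref{secSetup} defines the benchmark $U$ and the algorithm.
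Sections~\ref{secScore} and \ref{secFPL} contain the two halves of the analysis,
which Section~\ref{secBounds} joins into the main result, Theorem~\ref{thMain}.
Section~\ref{secLow} proves three lower bounds. Section~\ref{secMisc} collects
remarks on running the algorithm, and Section~\ref{secConc} compares results and
methods with the literature.

\section{Setup \& Notation}\label{secSetup}

\paradot{Setup}
We use the notation of \cite{HP04}. There are $n\le\infty$ experts, with
complexities $k^i$ satisfying $\sum_i e^{-k^i}\le1$. In round $t$ the learner
picks an expert $I_t$ from a distribution that is a measurable function of the
past losses. Then the losses $s_t^i\in[0,1]$ are revealed. For a fixed loss
sequence, $\ell_t=E[s_t^{I_t}]$ is the learner's expected loss. The subscript
$1{:}t$ denotes a sum over the first $t$ rounds, and
$s^{min}_{1:t}=\min_i s^i_{1:t}$. A \emph{mixture} is a probability vector $\rho$
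on the experts. Its loss and complexity are
\[
  s^\rho_{1:t}=\sum_i\rho^i s^i_{1:t},\qquad
  k^\rho=\sum_i\rho^i(k^i+\ln\rho^i)\ \ge 0,
\]
and we always assume $k^\rho<\infty$. A point mass gives back $s^i_{1:t}$ and
$k^i$. We write $\Psi(z)$ for the probability that a standard normal variable
exceeds $z$.

\paradot{The benchmark}
Let $\kl(\theta\|v)=\theta\ln\frac\theta v+(1-\theta)\ln\frac{1-\theta}{1-v}$.
For $a\ge0$ and $0\le r<b$ put
\begin{equation}\label{eqd}
  d(a,b,r)=a\ln\frac a{a+r}+b\ln\frac b{b-r}
  =\int_0^r\Big(\frac z{a+z}+\frac z{b-z}\Big)dz .
\end{equation}
This increases from $0$ to $\infty$ in $r$. For $0\le s<T$ and $k\ge0$ define
$U_T(s,k)=s+r$, where $d(s,T-s,r)=k$. Equivalently,
\[
  U=U_T(s,k)\quad\text{is the solution $U\ge s$ of}\quad
  T\,\kl\Big(\frac sT\,\Big\|\,\frac UT\Big)=k .
\]
We set $U_T(T,k)=T$. The benchmark comes from Hedge with parameter $\beta$, whose
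standard analysis \cite{FS97} gives
$e^{-k}\beta^s\le(1-(1-\beta)\ell_{1:T}/T)^T$. For the best $\beta$, which
depends on $T$, $s$ and $k$, this says $\ell_{1:T}\le U_T(s,k)$.

\begin{lemma}[Properties of the benchmark]\label{lemU}
Let $0\le s\le T$ and $0\le k\le k'$.
\begin{itemize}
\item[i)] $U_{a+b}(a,k)$ is nondecreasing in $a$, $b$ and $k$.
\item[ii)] $U_T(s,k)\le s+\min\{\sqrt{Tk/2},\ \sqrt{2sk}+k\}$.
\item[iii)] $\sqrt{U_T(s,k')}-\sqrt{U_T(s,k)}\le\sqrt{k'}-\sqrt k$.
  In particular $\sqrt{U_T(s,k)}\le\sqrt s+\sqrt k$.
\item[iv)] $\sqrt{U_{T+3}(s+2,k)}\le\sqrt{U_T(s,k)}+2$.
\end{itemize}
\end{lemma}

\paradot{Proof}
$(i)$ The integrand in (\ref{eqd}) decreases in $a$ and $b$.
Now let $b=T-s$. Parts $(ii)$ and $(iii)$ are trivial for $b=0$, so there we
assume $b>0$.

$(ii)$ Let $d(s,b,r)=k$. The integrand equals $Tz/((s+z)(b-z))\ge4z/T$, so
$k\ge2r^2/T$. Its first summand alone gives $k\ge f(r):=r-s\ln(1+r/s)$, where
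$f(r)=r$ if $s=0$. The function $f$ is strictly increasing. Also
$f(\sqrt{2sk}+k)\ge k$, by $1+y+y^2/2\le e^y$ with $y=\sqrt{2k/s}$.

$(iii)$ The derivative $d'=\partial d/\partial r$ increases in $r$ and is at least
$r/(s+r)$. Hence $d\le rd'\le(s+r)d'^2$, that is,
$\frac\partial{\partial r}\sqrt d\ge\frac\partial{\partial r}\sqrt{s+r}$.

$(iv)$ Write $U_{T+3}(s+2,k)=s+3+r$, so that $d(s+2,b+1,r+1)=k$ and $r<b$. The
claim is clear for $r\le0$. For $r>0$ we have
\begin{align*}
  (b+1)\ln\frac{b+1}{b-r}&\ \ge\ b\ln\frac b{b-r}+1,\\
  (s+2)\ln\frac{s+3+r}{s+2}&\ \le\ s\ln\frac{s+r}s+2\ln\Big(1+\frac r{s+2}\Big)+1 .
\end{align*}
By $(ii)$, $1+\frac r{s+2}\le1+\sqrt k+k/2\le e^{\sqrt k}$. Subtracting the two
lines therefore gives $d(s,b,r)\le k+2\sqrt k\le(\sqrt k+1)^2$. Now $(iii)$ yields
$s+r+3\le(\sqrt{U_T(s,k)}+1)^2+3\le(\sqrt{U_T(s,k)}+2)^2$.
\qed

\paradot{Perturbed scores}
For real $a,b\ge1$ and $0<v<1$ define
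\[
  h_{a,b}(v)=\frac{\Gamma(a+1)\Gamma(b)}{\Gamma(a+b)}\,v^{-a-1}(1-v)^{-b},\qquad
  H_{a,b}(v)=\begin{cases}\int_{a/(a+b)}^v h_{a,b}(z)\,dz & \text{if } v\ge\frac a{a+b},\\
  0&\text{otherwise.}\end{cases}
\]
Since $b\ge1$, $H_{a,b}$ maps $[\frac a{a+b},1)$ bijectively onto $[0,\infty)$.
Fix a constant $\eps>0$ (the default is $\eps=1$), and for $t\ge0$ let
\[
  a_t^i=s^i_{1:t}+1,\qquad b_t^i=t-s^i_{1:t}+1,\qquad
  H_t^i=H_{a_t^i,b_t^i},\qquad w^i=\frac\eps{18}\,e^{-k^i}.
\]

\paradot{The kl-FPL algorithm}
\begin{quote}
Draw independent standard exponential variables $q^i$, one per expert.\\
For $t=1,2,\ldots$\\
\hspace*{1em}-- Compute the score $Z^i_{t-1}$ of each expert from
  $w^iH^i_{t-1}(Z^i_{t-1})=q^i$.\\
\hspace*{1em}-- Follow the expert $I_t$ with the smallest score.\\
\hspace*{1em}-- Observe the losses $s_t^i$.
\end{quote}
Thus a score is the expert's smoothed average loss plus a positive random
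perturbation. We call $Z_t=\min_iZ_t^i$ the \emph{leading score}.

The minimum exists also for $n=\infty$. For fixed $t$ and $v<1$ the numbers
$H_t^i(v)$ are bounded in $i$, so
$\sum_iP[Z_t^i\le v]\le\sum_iw^iH_t^i(v)<\infty$. By the Borel--Cantelli lemma
only finitely many scores lie below $v$. The scores are independent, have
densities, and are smaller than $1$, so almost surely there is exactly one
minimizer. Independence also gives
\begin{gather}
  F_t(v):=P[Z_t>v]=\exp\Big(-\sum_iw^iH_t^i(v)\Big),\label{eqF}\\
  P[I_{t+1}=i,\ Z_t\in dv]=w^i\,(H_t^i)'(v)\,F_t(v)\,dv.\label{eqJoint}
\end{gather}
The expected leading score $\phi_t:=E[Z_t]=\int_0^1F_t(v)\,dv$ plays the
intermediate role that the infeasible FPL plays in \cite{HP04}.

\section{Leading Score bounded by Best Expert in Hindsight}\label{secScore}

We begin with the three properties of $h_{a,b}$ that the analysis uses.

\begin{lemma}[Shape of the hazard rate]\label{lemh}
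Let $a,b\ge1$, $N=a+b$, $V=ab/N$, $\hat\theta=\frac{a+1}{N+1}$ and $h=h_{a,b}$.
\begin{itemize}
\item[i)] $h$ is decreasing on $(0,\hat\theta]$.
\item[ii)] $h(\frac a{N+1})\le5N/\sqrt V$.
\item[iii)] $h(v)\ge\frac32\sqrt{(N+1)/v}\;e^{(N+1)\kl(\hat\theta\|v)}$
  for $\hat\theta\le v<1$.
\end{itemize}
\end{lemma}

\paradot{Proof}
Part $(i)$ follows from $h'/h=-\frac{a+1}v+\frac b{1-v}$. The remainder in
Stirling's formula for $\ln\Gamma(x)$ is positive, decreasing, and less than
$\frac1{12x}$. Hence for $\alpha,\beta>0$
\[
  \frac{\Gamma(\alpha)\Gamma(\beta)}{\Gamma(\alpha+\beta)}
  =\sqrt{\frac{2\pi(\alpha+\beta)}{\alpha\beta}}\;
  \frac{\alpha^\alpha\beta^\beta}{(\alpha+\beta)^{\alpha+\beta}}\;e^\xi,
  \qquad 0\le\xi\le\frac1{12\alpha}+\frac1{12\beta}.
\]
The choice $(\alpha,\beta)=(a,b+1)$, together with $b\ge1$ and $N\ge2$, gives
\[
  h\Big(\frac a{N+1}\Big)=\frac N{\sqrt V}\sqrt{2\pi\,\frac{b+1}b\,\frac{N+1}N}\;e^\xi
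  \le\frac N{\sqrt V}\sqrt{6\pi}\,e^{1/8}\le\frac{5N}{\sqrt V}.
\]
The choice $(\alpha,\beta)=(a+1,b)$ gives
\[
  h(v)\ge N\sqrt{\frac{2\pi}{(N+1)\hat\theta(1-\hat\theta)}}\;e^{(N+1)\kl(\hat\theta\|v)}.
\]
Part $(iii)$ follows, since $\hat\theta(1-\hat\theta)\le v$, $N\ge\frac23(N+1)$
and $\frac23\sqrt{2\pi}>\frac32$.
\qed

By $(iii)$, the leading score has an exponential tail beyond the benchmark.

\begin{theorem}[Leading score bounded by any mixture]\label{thScore}
Let $\rho$ be a mixture and $\kappa=k^\rho+\ln(1+18/\eps^2)$. Then for all
$0\le t\le T$
\[
  \sqrt{(t+3)\phi_t}\ \le\ \sqrt{U_{T+3}(s^\rho_{1:T}+2,\kappa)}+\frac\eps2 .
\]
\end{theorem}

\paradot{Proof}
By Lemma~\ref{lemU}$(i)$ the right-hand side is nondecreasing in $T$, so we may
take $t=T$. Put $m=T+3$, $\theta^i=(s^i_{1:T}+2)/m$,
$\bar\theta=\sum_i\rho^i\theta^i$ and $u=U_m(m\bar\theta,\kappa)$. Fix
$v\in[u/m,1)$. The function $D(\theta)=m\,\kl(\min\{\theta,v\}\|v)$ is convex,
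and $D(\bar\theta)\ge\kappa$. Two applications of Jensen's inequality give
\[
  \sum_ie^{-k^i+D(\theta^i)}
  \ \ge\sum_{i:\rho^i>0}\rho^ie^{D(\theta^i)-k^i-\ln\rho^i}
  \ \ge\ e^{D(\bar\theta)-k^\rho}\ \ge\ 1+\frac{18}{\eps^2}.
\]
Moreover $(H_T^i)'(v)\ge\frac32\sqrt{m/v}\,(e^{D(\theta^i)}-1)$ wherever the
derivative exists. For $v\ge\theta^i$ this follows from Lemma~\ref{lemh}$(iii)$,
and otherwise the right-hand side is zero. Using $\sum_ie^{-k^i}\le1$ we obtain
\[
  \sum_iw^i(H_T^i)'(v)\ \ge\ \frac3{2\eps}\sqrt{m/v}.
\]
Integrating from $u/m$ and inserting into (\ref{eqF}) shows
$F_T(v)\le\exp(-\frac3\eps(\sqrt{mv}-\sqrt u))$. Since $Z_T<1$, it follows that
$P[\sqrt{mZ_T}>\sqrt u+y]\le e^{-3y/\eps}$ for all $y\ge0$. An exponential
variable of mean $\eps/3$ has $L^2$-norm $\sqrt2\,\eps/3<\eps/2$, so Minkowski's
inequality gives $\sqrt{E[mZ_T]}\le\sqrt u+\eps/2$.
\qed

\section{kl-FPL bounded by Leading Score}\label{secFPL}

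The next lemma is the reason for our choice of $h_{a,b}$. It bounds the change of
$H$ in one round by a multiple of $H'$, which by (\ref{eqJoint}) determines the
probability of following the expert. An error occurs only on a short interval
next to the expert's average loss.

\begin{lemma}[One round]\label{lemStep}
Let $a,b\ge1$, $x\in[0,1]$, $N=a+b$, $V=ab/N$ and $H=H_{a,b}$. Let $V^+$ and
$H^+$ be the corresponding objects for $(a+x,b+1-x)$. There is a function $g\ge0$,
vanishing for $v<\frac a{N+1}$, such that for almost all $v\in(0,1)$
\begin{equation}\label{eqStep}
  N\big(H^+(v)-H(v)\big)\ \le\ (v-x)H'(v)+g(v),
\end{equation}
and $\int_0^1g(v)\,dv\le\frac{25}4(\sqrt{V^+}-\sqrt V)$. In particular $V^+\ge V$.
\end{lemma}

\paradot{Proof}
Let $h=h_{a,b}$ and $h^+=h_{a+x,b+1-x}$. As $\Gamma$ is log-convex, $h^+(v)$ is
log-convex and hence convex in $x$. Interpolating between $x=0$ and $x=1$ gives
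\[
  Nh^+(v)\ \le\ h(v)\Big(\frac{x(a+1)}v+\frac{(1-x)b}{1-v}\Big)
  \ =\ Nh(v)+\frac d{dv}\big[(v-x)h(v)\big].
\]
Put $\theta=\frac aN$ and $\theta^+=\frac{a+x}{N+1}$, so that
$\theta^+-x=N(\theta-\theta^+)$. For $v\ge\theta^+$, integration yields
\begin{equation}\label{eqInt}
  NH^+(v)\ \le\ N\int_{\theta^+}^vh(z)\,dz+(v-x)h(v)-N(\theta-\theta^+)h(\theta^+).
\end{equation}
Both $\theta$ and $\theta^+$ lie in $[\frac a{N+1},\frac{a+1}{N+1}]$. On this
interval $h$ is decreasing and at most $5N/\sqrt V$, by Lemma~\ref{lemh}. There
are four cases.

If $v<\min\{\theta,\theta^+\}$, then $H^+(v)=H(v)=H'(v)=0$, and we take $g(v)=0$.

If $v>\max\{\theta,\theta^+\}$, we use
$\int_{\theta^+}^\theta h\le(\theta-\theta^+)h(\theta^+)$, which holds for either
order of the endpoints. Then (\ref{eqInt}) gives (\ref{eqStep}) with $g(v)=0$.

If $\theta^+<v<\theta$, then $H(v)=H'(v)=0$ and $x<v$. By (\ref{eqInt}),
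\[
  NH^+(v)\le h(\theta^+)\,[N(v-\theta)+v-x]=(N+1)(v-\theta^+)h(\theta^+).
\]

If $\theta<v<\theta^+$, then $H^+(v)=0$ and $H(v)\ge(v-\theta)h(v)$, so
\[
  -NH(v)-(v-x)h(v)\le(N+1)(\theta^+-v)h(v).
\]

Hence we may take $g(v)=5N(N+1)|v-\theta^+|/\sqrt V$ between $\theta$ and
$\theta^+$, and zero elsewhere. From $\theta^+-\theta=\frac{x-\theta}{N+1}$ and
$V=a-a^2/N$ one computes
\[
  \int_0^1g=\frac5{2\sqrt V}\cdot\frac N{N+1}(x-\theta)^2
  \qquad\text{and}\qquad
  V^+-V=x(1-x)+\frac N{N+1}(x-\theta)^2 .
\]
So $\int g\le\frac52(V^+-V)/\sqrt V$. Finally $a,b\ge1$ implies
$V^+\le(1+x)(2-x)V\le\frac94V$, whence
$(V^+-V)/\sqrt V\le\frac52(\sqrt{V^+}-\sqrt V)$.
\qed

\begin{theorem}[kl-FPL bounded by leading score]\label{thFPL}
If $M>0$ and $(t+3)\phi_t\le M^2$ for all $0\le t\le T$, then the expected loss
of kl-FPL satisfies
\[
  \ell_{1:T}\ \le\ M^2+\eps M .
\]
\end{theorem}

\paradot{Proof}
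Apply Lemma~\ref{lemStep} with $(a,b,x)=(a^i_{t-1},b^i_{t-1},s^i_t)$, so that
$N=t+1$. Call the resulting function $g_t^i$, and let $V_t^i=a_t^ib_t^i/(t+2)$.
By (\ref{eqF}), $e^{-y}\ge1-y$ and (\ref{eqStep}), for almost all $v$
\[
  (t+1)\big(F_t(v)-F_{t-1}(v)\big)\ \ge\
  F_{t-1}(v)\sum_iw^i\big[(s_t^i-v)(H^i_{t-1})'(v)-g_t^i(v)\big].
\]
We integrate over $v$. By (\ref{eqJoint}) the terms containing $(H^i_{t-1})'$ are
absolutely summable and add up to $E[s_t^{I_t}-Z_{t-1}]=\ell_t-\phi_{t-1}$. Thus
\begin{equation}\label{eqTele}
  \ell_t\ \le\ (t+1)\phi_t-t\phi_{t-1}+\sum_iw^i\int_0^1F_{t-1}\,g_t^i .
\end{equation}
Summed over $t$, the first two terms telescope to $(T+1)\phi_T-\phi_0\le M^2$.

Where $g_t^i(v)\ne0$ we have $v\ge a^i_{t-1}/(t+2)$. Markov's inequality and
$V_t^i\le a_t^i\le2a^i_{t-1}$ then give
$F_{t-1}(v)\le M^2/a^i_{t-1}\le2M^2/V_t^i$. Since $V_t^i$ is nondecreasing in $t$,
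for each expert $i$
\begin{align*}
  \sum_{t=1}^T\int_0^1F_{t-1}\,g_t^i
  &\ \le\ \frac{25}4\sum_{t=1}^T\min\Big\{1,\frac{2M^2}{V_t^i}\Big\}
     \Big(\sqrt{V_t^i}-\sqrt{V^i_{t-1}}\Big)\\
  &\ \le\ \frac{25}4\int_0^\infty\min\Big\{1,\frac{2M^2}{z^2}\Big\}dz
  \ =\ \frac{25}{\sqrt2}M\ \le\ 18M .
\end{align*}
As $\sum_iw^i\le\eps/18$, the last terms of (\ref{eqTele}) contribute at most
$\eps M$ in total.
\qed

\section{Combination of Bounds and Choices for $\eps$}\label{secBounds}

The constant $\eps$ trades an increase of the complexity against an additive
remainder. The value $\eps=1$ serves all horizons, losses and complexities.

\begin{theorem}[kl-FPL bound for general weights]\label{thMain}
Let $\sum_ie^{-k^i}\le1$. For every sequence of losses in $[0,1]$, every $T\ge1$
and every mixture $\rho$, in particular every single expert, the expected loss of
kl-FPL is bounded as follows.
\begin{itemize}
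\item[i)] For any $\eps>0$,
\[
  \sqrt{\ell_{1:T}}\ \le\
  \sqrt{U_{T+3}\big(s^\rho_{1:T}+2,\ k^\rho+\ln(1+18/\eps^2)\big)}+\eps .
\]
\item[ii)] For $\eps=1$,
\[
  \sqrt{\ell_{1:T}}\ \le\ \sqrt{U_T(s^\rho_{1:T},k^\rho)}+5 .
\]
\end{itemize}
\end{theorem}

\paradot{Proof}
$(i)$ Take for $M$ the right-hand side in Theorem~\ref{thScore}. Then
Theorem~\ref{thFPL} gives $\sqrt{\ell_{1:T}}\le M+\eps/2$.
$(ii)$ Apply Lemma~\ref{lemU}$(iv)$ and $(iii)$ to $(i)$, and note that
$2+\sqrt{\ln19}+1<5$.
\qed

To convert these into regret bounds, observe that $\ell_{1:T}\le T$, so that for
$u,c\ge0$
\begin{equation}\label{eqConv}
  \sqrt{\ell_{1:T}}\le\sqrt u+c\quad\text{implies}\quad
  \ell_{1:T}\le u+2c\sqrt{\ell_{1:T}}\le u+2c\sqrt T .
\end{equation}

\begin{corollary}[Regret bounds for $\eps=1$]\label{corMain}
For all $T$ and $\rho$, with $s=s^\rho_{1:T}$ and $k=k^\rho$, kl-FPL with $\eps=1$
satisfies both
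\begin{align*}
  i)\quad&\ell_{1:T}\ \le\ s+\sqrt{Tk/2}+10\sqrt T,\\
  ii)\quad&\ell_{1:T}\ \le\ s+\sqrt{2sk}+k+10(\sqrt s+\sqrt k)+25 .
\end{align*}
\end{corollary}

\paradot{Proof}
For $(i)$ use (\ref{eqConv}) and Lemma~\ref{lemU}$(ii)$. For $(ii)$ square the
bound of Theorem~\ref{thMain}$(ii)$ and use Lemma~\ref{lemU}$(ii,iii)$.
\qed

If all complexities are equal, a smaller $\eps$ improves the remainder.

\begin{theorem}[kl-FPL bound for uniform weights and $\eps=1/\sqrt{\ln n}$]\label{thUnif}
There is an absolute constant $C$ such that for $3\le n<\infty$, $k^i=\ln n$,
$\eps=1/\sqrt{\ln n}$ and all $T\ge1$
\[
  \ell_{1:T}\ \le\ s^{min}_{1:T}+\sqrt{\tfrac T2\,(\ln n+\ln\ln n+C)} .
\]
\end{theorem}

\paradot{Proof}
We first show that for arbitrary weights and $\eps$, with
$\kappa=k^i+\ln(1+18/\eps^2)$,
\begin{equation}\label{eqEps}
  \ell_{1:T}-s^i_{1:T}\ \le\ \sqrt T\,\big(\sqrt{\kappa/2}+2\eps+5/\sqrt\kappa\big).
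\end{equation}
For $T\le\kappa/2$ this follows from $\ell_{1:T}\le T$. Otherwise
Theorem~\ref{thMain}$(i)$, (\ref{eqConv}) and Lemma~\ref{lemU}$(ii)$ bound the
left-hand side by
\[
  2+\sqrt{(T+3)\kappa/2}+2\eps\sqrt T\ \le\ \tfrac72+\sqrt{T\kappa/2}+2\eps\sqrt T,
\]
and $\frac72\le5\sqrt{T/\kappa}$. Now let $K=\ln n\ge1$ and $\eps=1/\sqrt K$. Then
$K\le\kappa\le K+\ln K+3\le4K$. The bracket in (\ref{eqEps}) is at most
$\sqrt{\kappa/2}+7/\sqrt K$, whose square is at most $\frac12(K+\ln K)+O(1)$.
\qed

\section{Lower Bounds}\label{secLow}

In this section $\ell_t$ is the expected loss of an arbitrary algorithm, given the
loss sequence, and $E$ averages over random loss sequences. We use the following
consequence of optional stopping. If every $s_t^i$ has conditional mean $\mu$
given the past, then $E[\ell_{1:\tau}]=\mu E[\tau]$ for each bounded stopping time
$\tau$.

\paradot{The benchmark}
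The first bound is a non-asymptotic form of the coin-tossing argument
\cite{CB97,Vov98}. It matches Theorem~\ref{thMain}$(ii)$ over the whole range of
parameters.

\begin{theorem}[Lower bound for known $T$, $L$ and $n$]\label{thLowU}
For all integers $n,T\ge1$ and $0\le L\le T$, and every algorithm for $n$ experts,
there is a binary loss sequence with
\[
  s^{min}_{1:T}\le L\qquad\text{and}\qquad
  \sqrt{\ell_{1:T}}\ \ge\ \sqrt{U_T(L,\ln n)}-5 .
\]
\end{theorem}

\paradot{Proof}
Let $K=\ln n$. Identical losses for all experts force $\ell_{1:T}=L$. This settles
the case $L=T$ and, by Lemma~\ref{lemU}$(iii)$, the case $K\le4$. Otherwise put
$\kappa=(\sqrt K-2)^2$, $u=U_T(L,\kappa)$ and $\mu=u/T$, and let all losses be
independent Bernoulli$(\mu)$ variables.

The inequality of Zubkov and Serov \cite{ZS13} states that a Binomial$(T,\mu)$
variable is at most $L$ with probability at least $\Psi(\sqrt{2T\kl(L/T\|\mu)})$,
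for integers $1\le L<T\mu$. This also holds for $L=0$, where the probability is
$e^{-T\kl(0\|\mu)}$. Since $\Psi(z)\ge e^{-(z+1)^2/2}/\sqrt{2\pi}$, we get
\[
  (n-1)\,P[s^i_{1:T}\le L]\ \ge\ \frac n2\cdot\frac13\,e^{-(\sqrt\kappa+1)^2}
  \ =\ \frac16\,e^{2\sqrt K-1}\ \ge\ \sqrt K .
\]
Let $\tau_i$ be the first $t\le T$ with $s^i_{1:t}>L$, or $T$ if there is none,
and let $\tau=\max_i\tau_i$. The event $A$ that $\tau_i<T$ for all $i<n$ has
probability at most $e^{-\sqrt K}\le1/\sqrt K$. It is independent of $\tau_n$, and
$T-\tau\le(T-\tau_n)1_A$. Lemma~\ref{lemU}$(iii)$ gives $u-L\le2\sqrt{u\kappa}$, so
\[
  \mu E[T-\tau_n]=E[s^n_{1:T}-s^n_{1:\tau_n}]\le E[(s^n_{1:T}-L)_+]
  \le u-L+\sqrt u\le2\sqrt{uK}.
\]
Hence $E[\ell_{1:\tau}]=\mu E[\tau]\ge u-2\sqrt u$. Fix a realization with
$\ell_{1:\tau}\ge u-2\sqrt u$, and replace all losses from round $\tau$ on by
zero. Now an expert with $\tau_i=\tau$ has total loss at most $L$, while
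$\ell_{1:T}\ge u-2\sqrt u-1$. The latter implies $\sqrt{\ell_{1:T}}\ge\sqrt u-3$.
Finally $\sqrt u\ge\sqrt{U_T(L,K)}-2$ by Lemma~\ref{lemU}$(iii)$.
\qed

\paradot{The remainder for general weights}
In Theorem~\ref{thUnif} the excess over $\sqrt{T\ln n/2}$, divided by $\sqrt T$,
tends to zero as $n\to\infty$. For countable classes (\ref{eqEps}) only gives the
limit $2\eps$ as $k^i\to\infty$. This limit can be made arbitrarily small, but in
general it cannot be zero.

\begin{theorem}[A remainder of order $\sqrt T$ is necessary]\label{thLowRem}
Let $n=\infty$ and $k^i=\ln i+o(\sqrt{\ln i})$, for instance
$e^{-k^i}\propto1/(i\ln^2(i+1))$. If an algorithm guarantees
$\ell_{1:T}\le s^i_{1:T}+\sqrt{Tk^i/2}+c^i\sqrt T$ for all $i$, all $T$ and all
loss sequences, then $\limsup_ic^i>0$.
\end{theorem}

\paradot{Proof}
Put $y^i=\sqrt{2k^i}+2c^i$, and let the losses be independent fair coins. From
$E[\ell_{1:T}]=T/2$ we get $E[\max_{i\le m}\{(T-2s^i_{1:T})/\sqrt T-y^i\}]\le0$
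for all $m$. Let $T\to\infty$, using the central limit theorem and bounded second
moments. Then let $m\to\infty$, using monotone convergence. This shows
$E[S]\le0$ for $S=\sup_i\{G^i-y^i\}$, where the $G^i$ are independent standard
normal variables.

Suppose $\limsup_ic^i\le0$. Then $y^i\le\sqrt{2\ln i}+o(1)$, so for each
$\delta>0$ we have $\Psi(y^i-\delta)\ge1/i$ for large $i$. By the second
Borel--Cantelli lemma $S\ge0$ almost surely. But then
$E[S]\ge E[(G^1-y^1)_+]>0$, a contradiction.
\qed

\paradot{The second-order term for uniform weights}
We now show that the term $\ln\ln n$ in Theorem~\ref{thUnif} is necessary,
including its coefficient $1$. We need an estimate for Brownian motion, which we
prove by the standard change of measure to a mixture of drifts.

\begin{lemma}[Crossing a square-root boundary]\label{lemBM}
Let $z\ge1$, $y>4z$ and $R=y^2/z^2$. Let $(W_t)_{t\ge1}$ be a Brownian motion with
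$W_1=z$, and let $\sigma$ be the first time at which $W_t=y\sqrt t$. Then
\[
  P[R/16\le\sigma\le R]\ \ge\ \frac y{68z}\,e^{-(y^2-z^2)/2}.
\]
\end{lemma}

\paradot{Proof}
Under a second measure $Q$, let $W_t=z+\eta(t-1)+B_{t-1}$, where $B$ is a standard
Brownian motion and $\eta$ is independent of $B$ and uniform on $[z,z+1]$. Note
that $zt\le z+\eta(t-1)\le2zt$. Since $zR=y\sqrt R$, we have
$Q[\sigma\le R]\ge\frac12$. For $t\le R/16$ we have $2zt\le\frac y2\sqrt t$, so
$\sigma<R/16$ requires $B$ to reach $y/2$ by time $R/16$. By Kolmogorov's maximal
inequality this has probability at most $1/(4z^2)\le\frac14$. Thus
$Q[R/16\le\sigma\le R]\ge\frac14$.

On this event, the density $dQ/dP$ of the path up to time $\sigma$ is
\begin{align*}
  \int_z^{z+1}e^{\eta(y\sqrt\sigma-z)-\eta^2(\sigma-1)/2}\,d\eta
  &=e^{(y^2-z^2)/2}\int_z^{z+1}e^{(\eta-z)^2/2-(y-\eta\sqrt\sigma)^2/2}\,d\eta\\
  &\le e^{(y^2-z^2)/2}\sqrt{2\pi e/\sigma}\ \le\ \frac{17z}y\,e^{(y^2-z^2)/2}.
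\end{align*}
Dividing $\frac14$ by this bound proves the claim.
\qed

In the construction below, half of the experts first move together. The game
continues only in the rare event that they all gain a head start. The other half
limits what the adversary loses by stopping early.

\begin{theorem}[Anytime lower bound for uniform weights]\label{thLowAny}
For all sufficiently large $n$ and every algorithm for $n$ experts, there are a
binary loss sequence and a time $T$ with
\[
  \ell_{1:T}\ >\ s^{min}_{1:T}+\sqrt{\tfrac T2\,(\ln n+\ln\ln n-5\ln\ln\ln n-2)} .
\]
\end{theorem}

\paradot{Proof}
Let $K=\ln n$ and $\lambda=\ln K$, and put
\[
  y=\sqrt{2(K+\lambda-5\ln\lambda)},\qquad z=\sqrt{\lambda-6\ln\lambda},\qquad
  R=y^2/z^2,\qquad c=y-2/y .
\]
For large $n$ we have $z\ge1$ and $y>4z$. Suppose the claim fails. Since
$c^2/2\ge y^2/2-2$, some algorithm then has regret at most $\frac c2\sqrt T$ on
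all binary sequences at all times. Let $X_t^i=t-2s^i_{1:t}$. If each loss is a
fair coin given the past, it follows that for every bounded stopping time $\tau$
\begin{equation}\label{eqY}
  E[Y]\le0,\qquad\text{where}\quad Y=\max_iX^i_\tau-c\sqrt\tau .
\end{equation}

Let $m$ be a large integer. Split the experts into two groups of size at least
$n/3$, with expert $1$ in the first. The first group has independent coins
throughout. Independently of it, the second group shares one coin in each of the
rounds $1,\ldots,m$, and has independent coins afterwards. Let $A$ be the event
that the common value of $X^i_m$ in the second group is at least $z\sqrt m$.
Outside $A$ we set $\tau=m$. On $A$, let $\tau$ be the first integer
$t\in[Rm/16,Rm]$ at which $X_t^i>(y-1/y)\sqrt t$ for some $i$ in the second group.
If there is no such $t$, we speak of \emph{failure} and set
$\tau=\lfloor Rm\rfloor$. All of this is independent of the first group.

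Keep $n$ fixed and let $m\to\infty$. Then
\[
  P[A]\ \to\ p:=\Psi(z)\ \ge\ \frac{e^{-z^2/2}}{6z}=\frac{\lambda^3}{6z\sqrt K}.
\]
On $A$, the second group performs independent walks after time $m$, and lowering
their starting point to $z\sqrt m$ only makes failure more likely. The set of
continuous paths that exceed $(y-1/y)\sqrt t$ somewhere in $[R/16,R]$ is open and
contains the event of Lemma~\ref{lemBM}. By Donsker's theorem, and since
$y\ge\sqrt K$ and $z\le\sqrt\lambda$,
\[
  \limsup_{m\to\infty}P[\text{failure}\mid A]
  \ \le\ \exp\Big(-\frac n3\cdot\frac y{68z}\,e^{-(y^2-z^2)/2}\Big)
  \ \le\ \exp\Big(-\frac{\lambda^{3/2}}{204}\Big)\ \le\ y^{-3}
\]
for large $n$. We bound $Y$ separately on three events.
\begin{itemize}
\item On $A$ without failure, $Y\ge\sqrt\tau/y\ge\sqrt m/(4z)$.
\item On failure, $Y\ge X^1_\tau-y^2\sqrt m/z$, and $X^1_\tau$ has conditional
mean zero.
\item Outside $A$, $Y+y\sqrt m$ is at least the maximum of $X^i_m$ over the first
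group. The expected maximum of $N$ independent standard normal variables is
$\sqrt{2\ln N}-O(\ln\ln N/\sqrt{\ln N})$ \cite[Sec.~28.6]{Cra46}, and
$y\le\sqrt{2K}+\lambda/\sqrt{2K}$. So in the limit this event contributes at least
$-O(\lambda/\sqrt K)$ to $E[Y]/\sqrt m$.
\end{itemize}
Altogether, for large $n$,
\[
  \liminf_{m\to\infty}\frac{E[Y]}{\sqrt m}
  \ \ge\ \frac pz\Big(\frac{1-y^{-3}}4-\frac1y\Big)-O\Big(\frac\lambda{\sqrt K}\Big)
  \ \ge\ \frac{\lambda^2}{30\sqrt K}-O\Big(\frac\lambda{\sqrt K}\Big)\ >\ 0,
\]
which contradicts (\ref{eqY}).
\qed

\section{Miscellaneous}\label{secMisc}

\paradot{Fresh randomization}
Our bounds concern $\sum_t\sum_ip_t^is_t^i$, where by (\ref{eqJoint})
\[
  p_t^i=P[I_t=i]=\int_0^1w^i(H^i_{t-1})'(v)F_{t-1}(v)\,dv
\]
depends only on the past losses. Drawing new $q^i$ in every round leaves $p_t$
unchanged. The bounds then hold for the sum of the conditional expected losses,
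even against an adversary who reacts to the learner's past choices.

\paradot{Deterministic prediction}
If predictions can be averaged and the loss is convex, one may predict with the
$p_t$-average of the experts. By Jensen's inequality the bounds then apply to the
actual loss.

\paradot{Computational aspects}
The algorithm stores only the cumulative losses. Each score is the root of a
monotone function of one variable, so a round requires $n$ such root computations.
The learner's own expected loss is never needed. For $n=\infty$ the rule is well
defined, but we make no claim about its running time.

\section{Discussion and Open Problems}\label{secConc}

\paradot{Leading constants}
The table compares the leading regret terms with the best ones we know of, for
algorithms that are told neither the horizon nor the loss or complexity of the
best expert. Losses are arbitrary and scaled to $[0,1]$.
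\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 setting & earlier & kl-FPL, $\eps=1$\\\hline
 general weights, small loss & $2\sqrt{2sk}$ \ \cite{HP04} & $\sqrt{2sk}$\\
 general weights, horizon & $\sqrt{2Tk}$ \ \cite{ZCP22,HLP24} & $\sqrt{Tk/2}$\\
 uniform weights, small loss & $2\sqrt{s\ln n}$ \ \cite{REGK14} & $\sqrt{2s\ln n}$
\end{tabular}
\end{center}
By Theorem~\ref{thLowU} the right column is optimal. With equal weights and $\rho$
uniform on the best fraction $\delta$ of the experts,
Corollary~\ref{corMain}$(i)$ gives quantile regret
$\sqrt{T\ln(1/\delta)/2}+10\sqrt T$. This meets the leading term of the lower bound
in \cite{NBC21}. The constants in our remainders are not optimized, and for small
$k$ earlier bounds can be numerically better.

\paradot{Anytime bounds}
Let $c_n$ be the infimum of all $c$ such that some algorithm for $n$ experts has
regret at most $c\sqrt T$ for all $T$. Theorems~\ref{thUnif} and \ref{thLowAny}
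show that
\[
  c_n=\sqrt{\frac{\ln n}2}\,\Big(1+\frac{\ln\ln n+O(\ln\ln\ln n)}{2\ln n}\Big).
\]
The leading term is due to Cai et al.\ \cite{Cai26}, with relative error
$O(\sqrt{\ln\ln n/\ln n})$. In particular, for large $n$ the fixed-horizon bound
$\sqrt{T\ln n/2}$ cannot hold at all times. The exact value of $c_2$ was found in
\cite{HLPR20}. We do not know whether the triple logarithm can be removed from
Theorem~\ref{thLowAny}.

\paradot{General weights without a hierarchy}
Corollary~\ref{corMain} shows that one level of FPL suffices for the orders
$\sqrt{Tk^i}$ and $\sqrt{s^i_{1:T}k^i}$, as Hutter and Poland expected. It does so
by changing the law of the perturbations. We have not analyzed the particular
rule they suggest, with additive exponential perturbations and expert-dependent
learning rates.

\paradot{Origin of the techniques}
Using the expected perturbed minimum as a potential follows \cite{ALST14}, and
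hazard rates of perturbations appear in \cite{ALT15}. A race of exponential
variables is the familiar way to write Hedge as an FPL, compare \cite{KW05}. The
function $h_{a,b}$ is essentially a mixture of Bernoulli likelihood ratios, in the
spirit of \cite{CV10,KvE15,OP16}. Its truncated integral $H_{a,b}$ is a binomial
counterpart of the imaginary error function that underlies the potentials of
\cite{HLPR20,ZCP22,HLP24}. The martingale inequality of \cite{HLP25}, read through
the duality between regret and martingales \cite{FRS15}, suggested to us that such
potentials should reach the fixed-horizon constant. The scores resemble randomized
KL-UCB indices \cite{GC11}, and Theorem~\ref{thMain} has the shape of the
PAC-Bayesian kl bound \cite{Mau04}. To our knowledge Lemma~\ref{lemStep}, the
telescoping inequality (\ref{eqTele}) and the adversary of
Theorem~\ref{thLowAny} are new.

\paradot{Easy data}
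The bounds in \cite{GSE14,LS15,KvE15,FHP26} depend on the sizes of the
instantaneous regrets. They have larger worst-case constants or additional
logarithmic terms, but can be far smaller than ours on benign sequences. It is
open whether one algorithm can combine such guarantees with
Theorem~\ref{thMain}$(ii)$.

\end{document}
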